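\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\bn}{\mathbf{n}}\newcommand{\bk}{\mathbf{k}}
\newcommand{\bi}{\mathbf{i}}\newcommand{\bj}{\mathbf{j}}
\newcommand{\bm}{\mathbf{m}}\newcommand{\one}{\mathbf{1}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\binf}{\boldsymbol{\infty}}
\newcommand{\ind}{\mathbb{I}}\newcommand{\cov}{\operatorname{cov}}

\begin{document}
\title{\bf\Large Sharp dependence conditions for the almost sure convergence
of the maximum of nonstationary random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
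\maketitle

\begin{quote}
{\bf Abstract:} We consider the event that a random field on $\mathbb N^d$ stays
below given levels on a rectangle, when each exceedance probability is at most a
constant divided by the volume. A series test on the mixing rate and the
separation, along the longest side only, turns convergence of the probabilities
of these events into almost sure convergence of their logarithmic averages. Every
monotone mixing rate that fails the test admits a counterexample. For standardized
normal fields whose correlations are dominated by a nonincreasing function
$\rho<1$ of the distance, we find the exact condition on $\rho$. It holds if
$\rho(n)\log n\,\log\log\log n=o(1)$, and a stationary example shows that $O(1)$
is not enough. In particular, Berman's condition does not imply the almost sure
limit theorem. Heavier weights are also treated.
\end{quote}

\section{Introduction}

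An almost sure limit theorem recovers a limit law from a single realization, by
averaging over the sample size. Such theorems were found for sums by Brosamler
(1988) and Schatte (1988). For the partial maxima $M_k$ of an i.i.d.\ sequence,
Fahrner and Stadtm\"uller (1998) and Cheng, Peng and Qi (1998) showed that
convergence of $P(M_n\le a_nx+b_n)$ to an extreme value law $G(x)$ entails
$$
\frac1{\log n}\sum_{k=1}^n\frac1k\,\ind\{M_k\le a_kx+b_k\}\to G(x)\quad a.s.
$$
For independent variables the weights $1/k$ can be enlarged; see Berkes and
Cs\'aki (2001), H\"ormann (2006) and Peng, Li and Nadarajah (2008).

Under dependence, the usual almost sure theorems for maxima ask for more than
their distributional counterparts. For a stationary standardized normal sequence,
the condition $r_n\log n\to0$ of Berman (1964) gives the Gumbel limit, whereas the
almost sure theorem of Cs\'aki and Gonchigdanzan (2002) assumes
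$r_n\log n\,(\log\log n)^{1+\epsilon}=O(1)$. Extensions to nonstationary normal
sequences and to normal fields are due to Chen and Lin (2006), Choi (2010) and Tan
and Wang (2014). Our purpose is to determine how much more is really needed, both
for general and for normal random fields.

Let $d\ge1$ and let $\bX=\{X_\bi\}_{\bi\in\mathbb N^d}$ be a random field, where
$\mathbb N=\{1,2,\dots\}$. Inequalities between vectors are coordinatewise,
$\one=(1,\dots,1)$, $|\bn|=n_1\cdots n_d$, $\|\bn\|=\max_j|n_j|$ and
$\bR_\bn=\{\bi\in\mathbb N^d:\bi\le\bn\}$. We write $\bn\to\binf$ if
$\min_jn_j\to\infty$, $a\ll b$ if $a=O(b)$, and $a\asymp b$ if $a\ll b\ll a$. For
events, $\cov(G,H)=P(G\cap H)-P(G)P(H)$. Given real levels $u_{\bn,\bi}$, put
$$
B_\bn(\bI)=\bigcap_{\bi\in\bI}\{X_\bi\le u_{\bn,\bi}\}\quad(\bI\subseteq\bR_\bn),
\qquad B_\bn=B_\bn(\bR_\bn).
$$
The customary assumptions on the levels are that, for some $K\ge1$ and
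$0\le\tau<\infty$,
\begin{gather}
P(X_\bi>u_{\bn,\bi})\le K/|\bn|\quad\text{for all }\bi\le\bn,\label{H}\\
\tau_\bn:=\sum_{\bi\le\bn}P(X_\bi>u_{\bn,\bi})\to\tau
\quad\text{as }\bn\to\binf.\label{tau}
\end{gather}
In the plane, the distributional theory rests on two conditions of Pereira and
Ferreira (2005, 2006).

\begin{definition}
Let $d=2$, and let $k_{n_j}\to\infty$ and $l_{n_j}$ be positive integers with
$k_{n_j}l_{n_j}/n_j\to0$, $j=1,2$. Let $\mathcal E_\bn$ consist of the sets
$\bI\subseteq\bR_\bn$ with
$\sum_{\bi\in\bI}P(X_\bi>u_{\bn,\bi})\le\tau_\bn/(k_{n_1}k_{n_2})$. Let
$\delta^{(j)}_\bn$ be the supremum of $|\cov(B_\bn(\bI),B_\bn(\bJ))|$ over
$\bI,\bJ\in\mathcal E_\bn$ whose $j$th projections are at distance at least
$l_{n_j}$. Condition $D$ requires
$k_{n_1}\delta^{(1)}_\bn+k_{n_1}k_{n_2}\delta_\bn^{(2)}\to0$. Condition $D'$
requires
$$
k_{n_1}k_{n_2}\max_{\bI\in\mathcal E_\bn}\ \sum_{\bi,\bj\in\bI,\ \bi\ne\bj}
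P(X_\bi>u_{\bn,\bi},\,X_\bj>u_{\bn,\bj})\to0 .
$$
\end{definition}

\begin{prop}[Pereira and Ferreira (2005)]\label{PF}
If $d=2$ and \eqref{H}, \eqref{tau}, $D$ and $D'$ hold, then
$P(B_\bn)\to e^{-\tau}$.
\end{prop}

Theorem 2.1 of Pereira and Tan (2017) is an almost sure version of this
proposition, on which its proof relies. It asserts that
\begin{equation}\label{ASLT}
\lim_{\bn\to\binf}\frac1{\log n_1\log n_2}\sum_{\bk\le\bn}
\frac{\ind(B_\bk)}{k_1k_2}=e^{-\tau}\quad a.s.
\end{equation}
when $D$ is reinforced by a condition $D^*$, namely
\begin{equation}\label{PT}
|\cov(B_\bk(\bI),B_\bn(\bJ))|\ll(\log n_1\log n_2)^{-1-\epsilon}.
\end{equation}
Here $\bk=\sup\bI\le\bn$, and $\bJ$ lies at least $g_{n_j}$ beyond $\bI$ in one of
the directions $j$. Zheng and Tan (2023, Remark 2.2) pointed out that $D^*$ does
not control all the pairs of rectangles occurring in that proof. They imposed
mixing on all pairs $\bk,\bn$ with $|\bk|<|\bn|$, nested or not, at the slower
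rate $(\log\log n_1\log\log n_2)^{-1-\epsilon}$, and obtained \eqref{ASLT} under
the restriction $n_1=O(n_2)$. Theirs is the strongest earlier result for general
fields known to us. It also covers missing observations, which we do not
consider. Both papers allow general gaps $g_n=o(n)$ in their definitions, but take
$g_n=\log n$ in their proofs.

In Section 2 we replace these rates by a series test, in any dimension, and show
that the test is exact for monotone rates. It involves only nested rectangles that
differ in a single side, and the shape of $\bR_\bn$ is unrestricted. Section 3
gives the exact correlation condition for normal fields. There the extra factor
needed beyond Berman's condition turns out to be $\log\log\log n$. The proofs
occupy Appendices A and B.

\section{Main result}

Fix $0\le\beta<1$. Let $w_k=1/k$ if $\beta=0$, and
$w_k=k^{-1}\exp\{(\log k)^\beta\}$ if $\beta>0$. Put
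$$
W_n=\sum_{k\le n}w_k,\qquad v_n=\frac1{n(\log n)^{1-\beta}}\quad(n\ge2).
$$
For vectors, $w_\bn$, $W_\bn$ and $v_\bn$ denote the products over the
coordinates. We study
$$
A_\bn=\frac1{W_\bn}\sum_{\bk\le\bn}w_\bk\,\ind(B_\bk).
$$
For $d=2$ and $\beta=0$, \eqref{ASLT} says that $A_\bn\to e^{-\tau}$ a.s.

Let $j(\bn)$ be the smallest $j$ with $n_j=\|\bn\|$. Let $\bn[t]$ be the vector
$\bn$ with this coordinate replaced by $t$, and let
$\bJ_\bn(s)=\{\bi\in\bR_\bn:i_{j(\bn)}>s\}$.

\begin{definition}
For $g\in\mathbb N$ set
\begin{align*}
\alpha_\bn(g)&=\max_{1\le t\le\|\bn\|}
 \cov\big(B_{\bn[t]},\,B_\bn(\bJ_\bn(t+g))\big),\\
\tilde\alpha_\bn(g)&=\max_{1\le t\le\|\bn\|}\
 \max_{G\in\sigma(B_{\bn[1]},\dots,B_{\bn[t]})}
 \cov\big(G,\,B_\bn(\bJ_\bn(t+g))\big),
\end{align*}
and let $\Delta_\bn=\min_{g}\{\alpha_\bn(g)+g/\|\bn\|\}$. Condition $D_\beta$
holds if
\begin{equation}\label{test}
\sum_{\bn\ge\bn_0}v_\bn\Delta_\bn<\infty\quad\text{for some }\bn_0\ge2\cdot\one .
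\end{equation}
The coefficient $\tilde\Delta_\bn$ and condition $\tilde D_\beta$ are defined in
the same way from $\tilde\alpha_\bn$.
\end{definition}

The choice $t=\|\bn\|$ shows that $0\le\alpha_\bn(g)\le\tilde\alpha_\bn(g)$. No
absolute value is taken, so $\alpha_\bn(g)=0$ for negatively associated fields.
With $g$ equal to the gap in direction $j(\bn)$, the number $\alpha_\bn(g)$ is at
most the mixing coefficient of Pereira and Tan, and at most that of Zheng and Tan.
The number $\tilde\alpha_\bn(g)$ is at most the strong mixing coefficient between
two slabs of $\bR_\bn$ at distance $g$.

\begin{theorem}\label{main}
Let $d\ge1$ and assume \eqref{H}. Suppose that either
\begin{enumerate}
\item[(a)] $0\le\beta<1/(d+1)$ and $D_\beta$ holds, or
\item[(b)] $0\le\beta<1$ and $\tilde D_\beta$ holds.
\end{enumerate}
Then $A_\bn-EA_\bn\to0$ a.s.\ as $\bn\to\binf$. In particular, if
$P(B_\bn)\to p$, then $A_\bn\to p$ a.s.
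\end{theorem}

No local condition such as $D'$ is assumed, so exceedances may cluster and $p$
need not equal $e^{-\tau}$. Combining the theorem with Proposition \ref{PF} gives
the following.

\begin{corollary}\label{cor}
Let $d=2$ and assume \eqref{H}, \eqref{tau}, $D$ and $D'$.
\begin{enumerate}
\item[(a)] Condition $D_0$ implies \eqref{ASLT}. It is satisfied if, for some
$\epsilon>0$ and some gaps $g_\bn\ll\|\bn\|(\log\log\|\bn\|)^{-2-\epsilon}$,
$$
\alpha_\bn(g_\bn)\ll\prod_{j=1}^2\frac1{\log\log n_j\,(\log\log\log n_j)^{1+\epsilon}} .
$$
\item[(b)] If $\alpha_\bn(g_\bn)\ll(\log n_1\log n_2)^{-1/3}$ for some gaps
$g_\bn\ll\|\bn\|/\log\|\bn\|$, then $A_\bn\to e^{-\tau}$ a.s.\ for every
$0\le\beta<1/3$.
\end{enumerate}
\end{corollary}

Thus, for the gaps used in the two earlier proofs, \eqref{PT} does imply
\eqref{ASLT}, and neither the non-nested pairs nor the restriction $n_1=O(n_2)$ is
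needed. The next theorem shows that the rate cannot be relaxed further, even if
mixing is required for arbitrary events and with no gap at all.

\begin{theorem}\label{sharp}
Let $d\ge1$, $0\le\beta<1$ and $\tau>0$. Let $a_\bn\in[0,1]$ be nonincreasing in
each coordinate, with $\sum_{\bn\ge\bn_0}v_\bn a_\bn=\infty$ for every
$\bn_0\ge2\cdot\one$. Then there exist a field with uniform marginals, levels
satisfying \eqref{H} and \eqref{tau}, and numbers $\varepsilon_n\to0$ such that
\begin{enumerate}
\item[(i)] $|\cov(G,B_\bn(\bJ))|\le\min(a_\bn,\varepsilon_{\|\bn\|})$ for all
$\bJ\subseteq\bR_\bn$ and $G\in\sigma(X_\bi:\bi\notin\bJ)$;
\item[(ii)] $P(X_\bi>u_{\bn,\bi},X_\bj>u_{\bn,\bj})\le
2P(X_\bi>u_{\bn,\bi})P(X_\bj>u_{\bn,\bj})$ for $\bi\ne\bj$;
\item[(iii)] $P(B_\bn)\to e^{-\tau}$, but $P(A_\bn\to e^{-\tau})=0$.
\end{enumerate}
For $d=2$ this field satisfies $D$ and $D'$.
\end{theorem}

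For example, with logarithmic weights and bounded gaps, the rate
$(\log\log\|\bn\|)^{-b}$ suffices for all fields satisfying \eqref{H} exactly when
$b>d$. We do not know whether the bound $1/(d+1)$ in Theorem \ref{main}(a) is
optimal. The term $g/\|\bn\|$ in $\Delta_\bn$ cannot be replaced by the bare
requirement $g=o(\|\bn\|)$, as the following example shows.

\begin{ex}\label{gap}
Let $d=2$ and $\tau>0$. There are a field and levels satisfying \eqref{H},
\eqref{tau}, $D$ and $D'$, for which the left side of \eqref{PT} vanishes for large
$\bn$ with $g_n=\lfloor n/\log\log n\rfloor$, and yet the convergence in
\eqref{ASLT} has probability zero.
\end{ex}

The theorem of Pereira and Tan must therefore be read with some restriction on the
gaps, such as the one made in its proof.

\section{Normal random fields}

For normal fields we can use exponential bounds in place of the moment bounds
behind Theorem \ref{main}. Let $\bX$ be a standardized normal field with
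correlations $r_{\bi,\bj}$, and suppose that
\begin{equation}\label{env}
|r_{\bi,\bj}|\le\rho(\|\bi-\bj\|)\quad(\bi\ne\bj),\qquad
\rho:[1,\infty)\to(0,1)\ \text{nonincreasing}.
\end{equation}
We write $\bar\Phi=1-\Phi$ for the standard normal tail.

\begin{definition}
The function $\rho$ satisfies condition $C_0$ if
\begin{equation}\label{C0}
\sum_{n\ge3}\frac{(\log\log n)^{d-1}}{n\log n}
\exp\Big(-\frac c{\rho(n)\log n}\Big)<\infty\quad\text{for every }c>0 .
\end{equation}
For $0<\beta<1$, it satisfies condition $C_\beta$ if $\rho(n)\log n\,\log\log n\to0$.
\end{definition}

Condition $C_0$ holds whenever
\begin{equation}\label{lll}
\rho(n)\log n\,\log\log\log n\to0,
\end{equation}
since the exponential in \eqref{C0} is then eventually below $(\log\log n)^{-d-1}$.

\begin{theorem}\label{gauss}
Let $d\ge1$ and $0\le\beta<1$. Let $\bX$ be a standardized normal field satisfying
\eqref{env}, where $\rho$ satisfies $C_\beta$. If the levels satisfy \eqref{H} and
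\eqref{tau}, then $A_\bn\to e^{-\tau}$ a.s.\ as $\bn\to\binf$.
\end{theorem}

The correlation conditions of Cs\'aki and Gonchigdanzan (2002), Tan and Wang
(2014) and Zheng and Tan (2023), read as bounds at all lags, give \eqref{env} with
$\rho(n)\log n\ll(\log\log n)^{-1-\epsilon}$. Under those conditions Theorem
\ref{gauss} therefore allows every $\beta<1$, while for $\beta=0$ it needs only
\eqref{lll}.

For the converse we use the \emph{standard levels} $u_{\bn,\bi}=u_\bn$, where
$\tau>0$ and $|\bn|\bar\Phi(u_\bn)=\tau$ whenever $|\bn|>\tau$.

\begin{theorem}\label{gsharp}
Let $d\ge1$ and $0\le\beta<1$. If a nonincreasing $\rho:[1,\infty)\to(0,1)$ does
not satisfy $C_\beta$, then there is a standardized normal field satisfying
\eqref{env} such that, for the standard levels and every $\tau>0$,
\begin{equation}\label{fail}
P(B_\bn)\to e^{-\tau}\qquad\text{but}\qquad P(A_\bn\to e^{-\tau})=0 .
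\end{equation}
\end{theorem}

So $C_\beta$ is necessary and sufficient for the almost sure limit theorem to hold
throughout the class \eqref{env}. The field constructed for Theorem \ref{gsharp}
is nonstationary, but the threshold \eqref{lll} persists under stationarity.

\begin{theorem}\label{stat}
Let $d\ge1$, $\beta=0$ and $\epsilon>0$. There is a stationary standardized normal
field whose correlation function satisfies, as $\|\bn\|\to\infty$,
$$
\frac{\epsilon}{16}-o(1)\le r_\bn\log\|\bn\|\,\log\log\log\|\bn\|\le\epsilon+o(1),
$$
and for which \eqref{fail} holds for the standard levels and every $\tau>0$.
\end{theorem}

For $d=1$ this is a stationary normal sequence that satisfies Berman's condition
and violates the almost sure limit theorem for maxima.

\appendix
\section*{Appendix A: Proofs for Section 2}
\refstepcounter{section}

We reduce the problem to averages over blocks of geometrically growing weight.
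This is a classical route to strong laws for bounded variables; compare Lyons
(1988) and, for the role of mixing rates, Berbee (1987). Each block is then cut
into lines parallel to its longest side, along which the rectangles are nested.

We have $W_n\sim\log n$ if $\beta=0$, and
$W_n\sim\beta^{-1}(\log n)^{1-\beta}\exp\{(\log n)^\beta\}$ if $\beta>0$. In both
cases $w_n/W_n\asymp v_n$. Fix $1<\theta\le2$, on which implied constants may
depend. For $m\ge0$ put
$$
Q_m=\{k:\theta^{m-1}<W_k\le\theta^m\},\quad
N_m=\max\{k:W_k\le\theta^m\},\quad T_m=\log N_m .
$$
Since $w_k\to0$, we have $W_{N_m}\sim\theta^m$, and
$Q_m=(N_{m-1},N_m]\cap\mathbb N$ is nonempty for large $m$. Moreover
$T_m\sim\theta^m$ if $\beta=0$, and $T_m\sim(m\log\theta)^{1/\beta}$ if $\beta>0$.
At most $dm^{d-1}$ vectors $\bm\in\mathbb N^d$ have $\|\bm\|=m$. Hence, for large
$M$,
\begin{equation}\label{sumT}
\sum_{\bm\ge M\one}T_{\|\bm\|}^{-a}<\infty\quad\text{whenever }a>d\beta .
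\end{equation}
Let $\mu_m$ be the probability on $Q_m$ proportional to $w_k$. For large $m$,
\begin{equation}\label{mu}
T_{m-1}\ge T_m/3,\qquad \mu_m(k)\asymp v_k\asymp k^{-1}T_m^{\beta-1}\quad(k\in Q_m).
\end{equation}
Summing over $k\in Q_m$ shows that $N_m/N_{m-1}\to\infty$.

Let $\bQ_\bm=\prod_jQ_{m_j}$, let $\mu_\bm$ be the product measure on it, and for
any array $x_\bk$ write $\bar x_\bm=\sum_{\bk\in\bQ_\bm}\mu_\bm(\bk)x_\bk$. Put
$\chi_\bk=\ind(B_\bk)$ and $\eta_\bk=\chi_\bk-P(B_\bk)$. For $\bk\in\bQ_\bm$ let
$\pi_\bk=\#(\bR_\bk\setminus\bQ_\bm)/|\bk|$. Since
$\pi_\bk\le\sum_jN_{m_j-1}/k_j$, \eqref{mu} gives
\begin{equation}\label{pi}
\bar\pi_\bm\ll\sum_jT_{m_j}^{\beta-1}\to0\quad\text{as }\bm\to\binf .
\end{equation}

\begin{lem}\label{blocks}
Let $|x_\bk|\le1$ and $A_\bn(x)=W_\bn^{-1}\sum_{\bk\le\bn}w_\bk x_\bk$.
\begin{enumerate}
\item[(a)] $\limsup_{\bn\to\binf}|A_\bn(x)|\le
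\limsup_{\bm\to\binf}|\bar x_\bm|+1-\theta^{-d}$.
\item[(b)] If $A_\bn(x)\to p$ as $\bn\to\binf$, then $\bar x_\bm\to p$ as
$\bm\to\binf$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix a large $M$. If $\bn\in\bQ_{\bm+\one}$, the box $\prod_j(N_M,N_{m_j}]$ lies
in $\bR_\bn$ and is a union of blocks with all indices above $M$. As
$\bn\to\binf$, it carries a fraction at least $\theta^{-d}-o(1)$ of the weight
$W_\bn$. Bound $|x_\bk|$ by $1$ outside the box, and let $M\to\infty$.

(b) By inclusion and exclusion, $\sum_{\bk\in\bQ_\bm}w_\bk(x_\bk-p)$ is a signed
sum of the $2^d$ terms $W_\bn(A_\bn(x)-p)$ with $n_j\in\{N_{m_j-1},N_{m_j}\}$. Each
such $W_\bn$ is $\ll\sum_{\bk\in\bQ_\bm}w_\bk$.
\end{proof}

\begin{lem}\label{covlem}
Assume \eqref{H} and let $1\le t\le\|\bn\|$. Then
$\cov(B_{\bn[t]},B_\bn)\le K(\Delta_\bn+t/\|\bn\|)$, and
$\cov(G,B_\bn)\le K(\tilde\Delta_\bn+t/\|\bn\|)$ for all
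$G\in\sigma(B_{\bn[1]},\dots,B_{\bn[t]})$.
\end{lem}

\begin{proof}
Let $B'=B_\bn(\bJ_\bn(t+g))\supseteq B_\bn$. On $B'\setminus B_\bn$ there is an
exceedance at one of at most $(t+g)|\bn|/\|\bn\|$ sites. So, for any event $G$,
$$
\cov(G,B_\bn)\le\cov(G,B')+P(B'\setminus B_\bn)\le\cov(G,B')+K(t+g)/\|\bn\| .
$$
Bound $\cov(G,B')$ by $\alpha_\bn(g)$ or $\tilde\alpha_\bn(g)$, and minimize over
$g$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
It suffices to show that $\bar\eta_\bm\to0$ a.s.\ for each $\theta$. Indeed, Lemma
\ref{blocks}(a), with $\theta\downarrow1$ along a sequence, then gives the first
assertion. The same lemma applied to $P(B_\bk)-p$ gives the second.

Write $\eta_\bk=\sum_j\eta^j_\bk$, where $\eta_\bk^j=\eta_\bk\ind\{j(\bk)=j\}$. We
treat $j=1$; the other directions are handled in the same way. Let $\bm\ge M\one$
with $M$ large. Then $\bar\eta^1_\bm=0$ unless $m_1=\|\bm\|$, which we now assume.
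Put $T=T_{m_1}$ and $\mu=\mu_{m_1}$. Write $\bk=(s,\bk')$, and for fixed $\bk'$ let
$$
S=S(\bk')=\sum_{s\in Q_{m_1}}\mu(s)\,\eta^1_{(s,\bk')} .
$$
We claim that, for some integer $q\ge1$ and some $a>d\beta$,
\begin{equation}\label{line}
ES^{2q}\ll T^{-a}+\sum_s\mu(s)\Delta_{(s,\bk')},
\end{equation}
with $\tilde\Delta$ in place of $\Delta$ in case (b). Since $\bar\eta^1_\bm$ is an
average of the $S(\bk')$, Jensen's inequality and \eqref{mu} then give
$$
E(\bar\eta^1_\bm)^{2q}\ll T_{\|\bm\|}^{-a}+\sum_{\bk\in\bQ_\bm}v_\bk\Delta_\bk .
$$
By \eqref{sumT} and \eqref{test} this is summable over $\bm\ge M\one$, so
$\bar\eta_\bm^1\to0$ a.s. It remains to prove \eqref{line}.

(a) By Lemma \ref{covlem} and \eqref{mu},
$$
ES^2\le2K\sum_s\mu(s)\sum_{t\le s}\mu(t)\Big(\Delta_{(s,\bk')}+\frac ts\Big)
\ll\sum_s\mu(s)\Delta_{(s,\bk')}+T^{\beta-1}.
$$
This is \eqref{line} with $q=1$ and $a=1-\beta>d\beta$.

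(b) Let $\Lambda_l=Q_{m_1}\cap[T^{dl},T^{d(l+1)})$ and
$\mathcal F_l=\sigma(B_{(t,\bk')}:t<T^{d(l+1)})$. Let $\zeta_l$ be the part of $S$
with $s\in\Lambda_l$. It is $\mathcal F_l$-measurable, and
$|\zeta_l|\le\mu(\Lambda_l)\ll T^{\beta-1}\log T$. Write $S=S'+S''$, where
$S''=\sum_lE(\zeta_l\mid\mathcal F_{l-2})$.

Separating even and odd $l$ splits $S'$ into two sums of martingale differences,
the $l$th difference being bounded by $2\mu(\Lambda_l)$. Since
$\sum_l\mu(\Lambda_l)^2\ll T^{\beta-1}\log T$, the Azuma--Hoeffding inequality
gives $E(S')^{2q}\ll(T^{\beta-1}\log T)^q\ll T^{-d}$ for $q>d/(1-\beta)$.

If $s\in\Lambda_l$, the events generating $\mathcal F_{l-2}$ have $t<sT^{-d}$. So,
for $\bk=(s,\bk')$ with $j(\bk)=1$, Lemma \ref{covlem} yields
$$
E|E(\eta_\bk\mid\mathcal F_{l-2})|=2\max_{G\in\mathcal F_{l-2}}\cov(G,B_\bk)
\le2K(\tilde\Delta_\bk+T^{-d}).
$$
As $|S''|\le1$, we get
$E(S'')^{2q}\le E|S''|\ll T^{-d}+\sum_s\mu(s)\tilde\Delta_{(s,\bk')}$. This proves
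\eqref{line} with $a=d$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
In (a) we have $g_\bn/\|\bn\|\ll\prod_j(\log\log n_j)^{-1-\epsilon/2}$, and in (b)
we have $g_\bn/\|\bn\|\ll\prod_j(\log n_j)^{-1/2}$. In each case the series
\eqref{test} is dominated by a sum of two products of convergent one-dimensional
series. Apply Theorem \ref{main}(a) and Proposition \ref{PF}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{sharp}]
Take $\theta=2$ and put $b_\bm=a_{(N_{m_1+1},\dots,N_{m_d+1})}$. By monotonicity
and \eqref{mu}, $\sum_{\bk\in\bQ_{\bm+2\cdot\one}}v_\bk a_\bk\ll b_\bm$. Hence
$\sum_{\bm\ge s\one}b_\bm=\infty$ for every $s$. For the integers $s\ge2^d$ choose
disjoint finite sets $\mathbf F_s\subseteq\{\bm\ge s\one\}$ with
$\sum_{\bm\in\mathbf F_s}b_\bm\ge s$. Let $p_\bm=b_\bm/s$ on $\mathbf F_s$, and
$p_\bm=0$ outside these sets. Then
$$
p_\bm\le2^{-d}b_\bm\le\tfrac12,\qquad\sum_\bm p_\bm=\infty,\qquad
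p_\bm\to0\ \text{ as }\|\bm\|\to\infty .
$$
Let $\xi_\bm$ be Bernoulli variables with means $p_\bm$, and let $U_\bi$ be uniform
on $(0,1)$, all independent. For $\bi\in\bQ_\bm$ set
$$
X_\bi=\begin{cases}p_\bm U_\bi,&\xi_\bm=1,\\
p_\bm+(1-p_\bm)U_\bi,&\xi_\bm=0.\end{cases}
$$
Each $X_\bi$ is uniform. Given $\xi=(\xi_\bm)$, the $X_\bi$ are independent, and
\begin{equation}\label{cond}
P(X_\bi>1-q\mid\xi)=\frac{(1-\xi_\bm)q}{1-p_\bm}\le2q\qquad(0\le q\le\tfrac12).
\end{equation}

For $\bn\in\bQ_\bm$ let $\mathbf G_\bn$ be the part of $\bR_\bn$ covered by the
blocks $\bQ_{\bm'}$ with $\bm-\one\le\bm'\le\bm$. Put
$u_{\bn,\bi}=1-\min(\tau/|\bn|,1/2)$ for $\bi\in\mathbf G_\bn$, and $u_{\bn,\bi}=1$
otherwise. Since $N_m/N_{m-1}\to\infty$, we have $\#\mathbf G_\bn\sim|\bn|$ as
$\bn\to\binf$. So \eqref{H} and \eqref{tau} hold, and (ii) follows from
\eqref{cond}.

Let $\Omega_\bn$ be the event that $\xi_{\bm'}=0$ for all
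$\bm-\one\le\bm'\le\bm$. These $\bm'$ satisfy $b_{\bm'}\le a_\bn$. Hence
$P(\Omega_\bn^c)\le a_\bn$, and $P(\Omega_\bn^c)\to0$ as $\|\bn\|\to\infty$. On
$\Omega_\bn$ the variable $P(B_\bn(\bJ)\mid\xi)$ equals a constant $c\in[0,1]$. For
$G$ as in (i), conditional independence gives
$$
|\cov(G,B_\bn(\bJ))|
=\big|E\big[(P(G\mid\xi)-P(G))(P(B_\bn(\bJ)\mid\xi)-c)\big]\big|
\le P(\Omega_\bn^c).
$$
This proves (i). For $\bJ=\bR_\bn$, \eqref{cond} shows that $c\to e^{-\tau}$, so
$P(B_\bn)\to e^{-\tau}$.

By the Borel--Cantelli lemma, almost surely infinitely many $\xi_\bm$ equal $1$.
The corresponding $\bm$ tend to $\binf$, because each $\mathbf F_s$ is finite. If
$\xi_\bm=1$ and $\bk\in\bQ_\bm$, then $P(B_\bk^c\mid\xi)\le2\tau\pi_\bk$ by
\eqref{cond}. By \eqref{pi}, $E(1-\bar\chi_\bm\mid\xi)\to0$ along these $\bm$.
Fatou's lemma, applied conditionally on $\xi$, gives
$\limsup_{\bm\to\binf}\bar\chi_\bm=1$ a.s. Now (iii) follows from Lemma
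\ref{blocks}(b).

Finally let $d=2$. Take $l_n=1$ and a nondecreasing $k_n\to\infty$ with
$k_n=o(n)$ and $k_n^2\varepsilon_n\to0$. Then (i) gives $D$. By (ii), the
expression in $D'$ is at most $2\tau_\bn^2/(k_{n_1}k_{n_2})\to0$.
\end{proof}

\begin{proof}[\bf Proof of Example \ref{gap}]
Take $\beta=0$ and $\theta=2$, so that $\log\log n\asymp m$ for large $n\in Q_m$.
All the random choices below are independent. For $\bm\ge\one$ let $\xi_\bm$ be
Bernoulli with mean $1/|\bm|$. Call a site $\bi$ odd or even according to the
parity of $i_1$. At even sites let $X_\bi$ be uniform on $(0,1)$. In each dyadic
box $\prod_j(2^{s_j},2^{s_j+1}]$, $s_j\ge1$, choose one odd site uniformly and put
$X_\bi=\xi_\bm$ there, where $\bQ_\bm$ contains the upper corner of the box. Put
$X_\bi=0$ at all other odd sites.

If $n_1,n_2$ are large, let $\mathbf D_\bn$ be the dyadic box with
$g_{n_j}/2<2^{s_j+1}\le g_{n_j}$, $j=1,2$. Otherwise let $\mathbf D_\bn=\emptyset$.
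Let $u_{\bn,\bi}$ equal $1-2\tau/|\bn|$ at even sites, $0$ at the odd sites of
$\mathbf D_\bn$, and $1$ elsewhere. With $\bm$ the index attached to
$\mathbf D_\bn$, each odd site of $\mathbf D_\bn$ has exceedance probability
$2/(|\bm|\,\#\mathbf D_\bn)\asymp1/|\bn|$. These probabilities add up to
$1/|\bm|\to0$. So \eqref{H} and \eqref{tau} hold.

A set $\bJ$ as in \eqref{PT} misses $\mathbf D_\bn$. Then $B_\bn(\bJ)$ depends only
on the even sites of $\bJ$, and the covariance in \eqref{PT} is zero. Two sets
whose $j$th projections are $g_{n_j}$ apart cannot both meet $\mathbf D_\bn$, so
$D$ holds with $l_n=g_n$ and $k_n=\lfloor\sqrt{\log\log n}\rfloor$. Exceedances at
two distinct sites are either independent or incompatible, which gives $D'$.

Since $\sum_{\bm\ge s\one}1/|\bm|=\infty$ for all $s$, almost surely $\xi_\bm=1$
along some sequence $\bm\to\binf$. For such $\bm$, the event $B_\bk$ fails for
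every $\bk\in\bQ_\bm$ with $g_{k_j}\ge2N_{m_j-1}$, $j=1,2$. The remaining $\bk$
have $k_j\ll m_jN_{m_j-1}$ for some $j$, so by \eqref{mu} their $\mu_\bm$-measure
is $\ll\sum_j2^{-m_j}\log m_j\to0$. Hence $\bar\chi_\bm\to0$ along this sequence,
and Lemma \ref{blocks}(b) completes the proof.
\end{proof}

\section*{Appendix B: Proofs for Section 3}
\refstepcounter{section}

We keep the notation of Appendix A and begin by expressing $C_\beta$ in terms of
blocks.

\begin{lem}\label{series}
Let $0<\gamma\le1$ and $\psi_m=T_m\rho(N_m^\gamma)$. Then $C_\beta$ holds if and
only if $\sum_mm^{d-1}e^{-c/\psi_m}<\infty$ for every $c>0$. Moreover, $C_\beta$
implies $\rho(n)\log n\to0$.
\end{lem}

\begin{proof}
Let $\beta=0$, and choose an integer $h$ with $\theta^{-h}<\gamma$. For large $m$,
$n\in Q_{m-h}$ and $n'\in Q_{m+1}$, we have $n\le N_m^\gamma\le n'$ and
$\log n\asymp\log n'\asymp T_m$. Thus
$$
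\rho(n')\log n'\ll\psi_m\ll\rho(n)\log n .
$$
Since $\sum_{n\in Q_m}(\log\log n)^{d-1}/(n\log n)\asymp m^{d-1}$, the equivalence
follows. Convergence of the series forces $\psi_m\to0$, hence $\rho(n)\log n\to0$.

Let $\beta>0$, so that $\log T_m\asymp\log m$. Then $C_\beta$ gives
$\psi_m\log m\to0$, and the series converges. If $C_\beta$ fails, then
$\rho(n)\log n\log\log n\gg1$ along a sequence of $n$. For such $n\in Q_{M+1}$ and
$M/2\le m\le M$, monotonicity gives $\psi_m\ge T_m\rho(n)\ge c/\log M$, with a
fixed $c>0$. For this $c$ the terms with $M/2\le m\le M$ add up to at least $1/2$,
so the series diverges.
\end{proof}

In the next two lemmas $\bX$ is a standardized normal field satisfying
\eqref{env}, and
$$
\kappa=\frac{1-\rho(1)}{1+\rho(1)},\qquad\gamma=\frac\kappa{12d},\qquad
\psi_m=T_m\rho(N_m^\gamma).
$$
The first lemma is Berman's classical estimate, with its uniformity made explicit.

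\begin{lem}\label{mean}
If $\rho(n)\log n\to0$, there is a function $\omega(n)\to0$, depending only on
$\rho$, $K$ and $d$, such that $|P(B_\bn)-e^{-\tau_\bn}|\le\omega(|\bn|)$ for every
$\bn$ at which \eqref{H} holds.
\end{lem}

\begin{proof}
Let $n=|\bn|$ be large and define $z$ by $\bar\Phi(z)=K/n$. Then
$u_{\bn,\bi}\ge z>0$, $z^2\le2\log n$ and $e^{-z^2}\ll n^{-2}\log n$. The normal
comparison lemma (Leadbetter, Lindgren and Rootz\'en (1983), Theorem 4.2.1) gives
$$
\Big|P(B_\bn)-\prod_{\bi\le\bn}\Phi(u_{\bn,\bi})\Big|\ll
\sum_{\bi,\bj\le\bn,\ \bi\ne\bj}|r_{\bi,\bj}|
\exp\Big(-\frac{z^2}{1+|r_{\bi,\bj}|}\Big),
$$
with a constant depending only on $\rho(1)$. The pairs with $\|\bi-\bj\|<n^\gamma$
contribute $\ll n^{d\gamma-\kappa}\log n$. The other pairs contribute
$\ll\rho(n^\gamma)\log n\cdot\exp\{2\rho(n^\gamma)\log n\}$. Both bounds tend to
zero, and the product equals $e^{-\tau_\bn}+O(1/n)$.
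\end{proof}

The main step is a concentration inequality for block averages. It uses the
following covariance identity. Let $X$ be a centered normal vector with
covariances $r_{\bi,\bj}$, let $X'$ be an independent copy, and let
$X^s=sX+\sqrt{1-s^2}\,X'$. For smooth $F,H$ with bounded gradients,
\begin{equation}\label{ident}
\operatorname{Cov}(H(X),F(X))=\int_0^1\sum_{\bi,\bj}r_{\bi,\bj}\,
E[\partial_\bi H(X)\,\partial_\bj F(X^s)]\,ds .
\end{equation}
See Bobkov, G\"otze and Houdr\'e (2001) for the identity and its use in bounding
exponential moments; a general covariance matrix reduces to the standard one by a
linear map. Separating close from distant pairs of sites in \eqref{ident} is an
idea used for a single maximum by Chatterjee (2014) and Tanguy (2015). Here it is
applied to an average over many scales, which makes the diagonal terms small.

\begin{lem}\label{conc}
For every $\varepsilon>0$ there are positive $c,C,M$, depending only on
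$\varepsilon,d,\beta,\theta,K$ and $\rho(1)$, with the following property. If
$\bm\ge M\one$, $m=\|\bm\|$, and \eqref{H} holds for $\bn\in\bQ_\bm$, then
$$
P(|\bar\eta_\bm|>\varepsilon)\le C\big(e^{-c/\psi_m}+T_m^{-d}\big).
$$
\end{lem}

\begin{proof}
By symmetry assume $m_1=m$. Write $T=T_m$, $\mu=\mu_m$ and
$X=(X_\bi)_{\|\bi\|\le N_m}$. For $\bk\in\bQ_\bm$ we have
$T/3\le\log|\bk|\le dT$.

\emph{Step 1: truncation.} Let
$$
\bI_\bk=\{\bi\le\bk:\ i_1>k_1T^{-d},\ \bar\Phi(u_{\bk,\bi})\ge T^{-d}/|\bk|\},
$$
and let $\eta'_\bk$ be the centered indicator of $B_\bk(\bI_\bk)$. By \eqref{H},
$P(B_\bk(\bI_\bk)\setminus B_\bk)\le(K+1)T^{-d}$. Therefore
\begin{equation}\label{trunc}
E|\bar\eta_\bm-\bar\eta'_\bm|\le2(K+1)T^{-d}.
\end{equation}
Let $\varphi$ be the standard normal density. From $\bar\Phi(u)\sim\varphi(u)/u$ we
obtain, uniformly for $\bi\in\bI_\bk$,
\begin{equation}\label{lev}
u_{\bk,\bi}\asymp\sqrt T,\qquad u_{\bk,\bi}^2=2\log|\bk|+O(\log T),\qquad
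\varphi(u_{\bk,\bi})\ll\sqrt T/|\bk| .
\end{equation}

\emph{Step 2: smoothing.} Let
$y_\bk(x)=\sqrt T\max_{\bi\in\bI_\bk}(x_\bi-u_{\bk,\bi})$, with
$\max\emptyset=-\infty$. Then $B_\bk(\bI_\bk)=\{y_\bk(X)\le0\}$. For
$0<\delta\le1/4$, a union bound and \eqref{lev} give
$P(|y_\bk(X)|\le4\delta)\le C_1\delta$, with $C_1$ independent of $\delta$. Fix
such a $\delta$ with $(2+C_1)\delta\le\varepsilon$.

Let $h(y)=\min\{1,(1-y/\delta)^+\}$. Define $f_\bk^\pm$ by convolving
$h(y_\bk(x)\mp2\delta)$ with a smooth probability density supported in
$\{x:\max_\bi|x_\bi|\le\delta/\sqrt T\}$. Then
$$
0\le f_\bk^-\le\ind\{y_\bk\le0\}\le f^+_\bk\le1,\qquad
f_\bk^+-f_\bk^-\le\ind\{|y_\bk|\le4\delta\}.
$$
Consequently,
$$
f_\bk^-(X)-Ef^-_\bk(X)-C_1\delta\le\eta'_\bk\le f_\bk^+(X)-Ef^+_\bk(X)+C_1\delta .
$$
By \eqref{trunc} and Markov's inequality, it suffices to prove, for $f=f^+$ and
$f=f^-$, that
\begin{equation}\label{goal}
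P\big(|\bar f_\bm(X)-E\bar f_\bm(X)|>\delta\big)\ll e^{-c/\psi_m}+T^{-d}.
\end{equation}
The function $f_\bk$ is $\sqrt T/\delta$-Lipschitz for the maximum norm. Before
the convolution, the derivative in $x_\bi$ vanishes a.e.\ unless $\bi\in\bI_\bk$
and $\sqrt T|x_\bi-u_{\bk,\bi}|\le3\delta$. Hence
\begin{equation}\label{grad}
\sum_\bi|\partial_\bi f_\bk|\le\frac{\sqrt T}\delta,\qquad
\partial_\bi f_\bk(x)\ne0\ \Longrightarrow\
\bi\in\bI_\bk,\ \ |x_\bi-u_{\bk,\bi}|\le T^{-1/2}.
\end{equation}

\emph{Step 3: one line of the block.} Fix $\bk'=(k_2,\dots,k_d)$, and abbreviate
the index $(t,\bk')$ to $t$. Let $F=\sum_{t\in Q_m}\mu(t)f_t$,
$F_0=F(X)-EF(X)$ and $L(\lambda)=Ee^{\lambda F_0}$. By \eqref{ident},
$$
L'(\lambda)=\lambda E[e^{\lambda F_0}\Gamma],\qquad
\Gamma=\sum_{\bi,\bj}r_{\bi,\bj}\,\partial_\bi F(X)
\int_0^1E[\partial_\bj F(X^s)\mid X]\,ds .
$$
Write $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, according as
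$\|\bi-\bj\|\ge N_m^\gamma$, $\bi=\bj$, or $0<\|\bi-\bj\|<N_m^\gamma$. By
\eqref{env} and \eqref{grad},
\begin{equation}\label{G1}
|\Gamma_1|\le\rho(N_m^\gamma)\,T/\delta^2=\psi_m/\delta^2 .
\end{equation}

For $\Gamma_2$, fix a site $\bi$ with $\partial_\bi F(X)\ne0$. Every $t$ with
$\bi\in\bI_t$ lies in $[i_1,i_1T^d)$. By \eqref{mu}, these $t$ have $\mu$-measure
$\ll T^{\beta-1}\log T$. By \eqref{lev}, their levels $u_{t,\bi}$ differ from one
another by $O(T^{-1/2}\log T)$. By \eqref{grad}, $X_\bi$ is within $T^{-1/2}$ of
one of these levels. Hence $X_\bi\asymp\sqrt T$ and, for a deterministic
$b\asymp T^{-1/2}\log T$,
$$
|\partial_\bi F(X^s)|\ll\sqrt T\;T^{\beta-1}\log T\;\ind\{X^s_\bi\ge X_\bi-b\}.
$$
If $1-s\ge2b/X_\bi$, the last event implies $X'_\bi\ge X_\bi\sqrt{(1-s)/8}$. Its
conditional probability given $X$ is then at most $\exp\{-X_\bi^2(1-s)/16\}$. So
$$
\int_0^1P(X_\bi^s\ge X_\bi-b\mid X)\,ds\le\frac{2b}{X_\bi}+\frac{16}{X_\bi^2}
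\ll\frac{\log T}T .
$$
Since $\sum_\bi|\partial_\bi F(X)|\le\sqrt T/\delta$, we obtain the deterministic
bound
\begin{equation}\label{G2}
|\Gamma_2|\ll T^{\beta-1}(\log T)^2 .
\end{equation}

For $\Gamma_3$, fix $t,t'\in Q_m$ and put
$n=\min(t,t')\,k_2\cdots k_d\ge e^{T/3}$. At most $n(3N_m^\gamma)^d$ pairs
$(\bi,\bj)\in\bI_t\times\bI_{t'}$ have $0<\|\bi-\bj\|<N_m^\gamma$. For such a pair,
$\partial_\bi f_t(X)\,\partial_\bj f_{t'}(X^s)\ne0$ implies
$X_\bi+X_\bj^s\ge(2-o(1))\sqrt{2\log n}$, by \eqref{lev} and \eqref{grad}. This
normal variable has variance at most $2(1+\rho(1))$, so the probability is at most
$n^{-1-\kappa+o(1)}$, uniformly as $m\to\infty$. Averaging over $t,t'$ and using
$d\gamma=\kappa/12$, we get, for large $m$,
\begin{equation}\label{G3}
E|\Gamma_3|\le\delta^{-2}T\,3^de^{\kappa T/12}e^{-(\kappa-o(1))T/3}
\le e^{-\kappa T/5}.
\end{equation}

\emph{Step 4: exponential moments.} Put
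$\sigma^2=\psi_m/\delta^2+T^{-(1-\beta)/2}$. We have $|F_0|\le1$ and $L\ge1$. For
large $m$ and $|\lambda|\le\sqrt T$, \eqref{G1}--\eqref{G3} give
$$
|L'(\lambda)|\le|\lambda|\Big(\frac{\psi_m}{\delta^2}
+O(T^{\beta-1}\log^2T)+e^{\sqrt T-\kappa T/5}\Big)L(\lambda)
\le|\lambda|\sigma^2L(\lambda).
$$
Thus $L(\lambda)\le e^{\lambda^2\sigma^2/2}$ in this range. The variable
$\bar f_\bm(X)-E\bar f_\bm(X)$ is an average of the variables $F_0$ over $\bk'$, so
by Jensen's inequality it obeys the same bound. We may take
$\lambda=\pm\delta/\sigma^2$, because $\delta/\sigma^2\le\sqrt T$. The probability
in \eqref{goal} is then at most
$$
2e^{-\delta^2/(2\sigma^2)}\le2e^{-\delta^4/(4\psi_m)}
+2\exp\{-\delta^2T^{(1-\beta)/2}/4\},
$$
which proves \eqref{goal}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{gauss}]
By Lemmas \ref{series} and \ref{conc} and by \eqref{sumT}, for each $\varepsilon>0$
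there is $M$ with $\sum_{\bm\ge M\one}P(|\bar\eta_\bm|>\varepsilon)<\infty$. Hence
$\bar\eta_\bm\to0$ a.s.\ as $\bm\to\binf$. By Lemmas \ref{series} and \ref{mean},
$P(B_\bn)\to e^{-\tau}$. So $\bar\chi_\bm\to e^{-\tau}$ a.s.\ for every
$\theta\in(1,2]$. Apply Lemma \ref{blocks}(a) to $\chi_\bk-e^{-\tau}$, and let
$\theta\downarrow1$ along a sequence.
\end{proof}

Both counterexamples use a normal component common to a large region, which
shifts the levels. This is the mechanism behind the limit laws of Mittal and
Ylvisaker (1975). Here the shift is negligible in probability, but not almost
surely.

From now on $\theta=2$ and the levels are standard. Fix $a>0$ and numbers
$0\le S_m=o(1/T_m)$. For $\bk\in\bQ_\bm$ and $m=\|\bm\|$ large, put
$$
u'_\bk=\frac{u_\bk-a/\sqrt{T_m}}{\sqrt{1-S_m}}
=u_\bk-\frac{a+o(1)}{\sqrt{T_m}} .
$$
Then $|\bk|\bar\Phi(u'_\bk)=\tau\exp\{au_\bk/\sqrt{T_m}+o(1)\}$ uniformly in $\bk$.
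Also $u_\bk^2\sim2\log|\bk|$ and $T_m/3\le\log|\bk|\le dT_m$. So, for some constant
$K'$ and all large $m$,
\begin{equation}\label{shift}
\tau':=\tau e^{a/2}\le|\bk|\bar\Phi(u'_\bk)\le K' .
\end{equation}
We shall also use that $\bar\Phi(x)\gg e^{-x^2}$ for $x\ge0$.

\begin{proof}[\bf Proof of Theorem \ref{gsharp}]
There are $a>0$ and $0\le s_m\le\rho(N_m)$ such that
\begin{equation}\label{div}
s_mT_m\to0,\qquad\sum_mm^{d-1}\exp\{-a^2/(s_mT_m)\}=\infty,
\end{equation}
where $e^{-\infty}=0$. Indeed, if $T_m\rho(N_m)\to0$, take $s_m=\rho(N_m)$ and use
Lemma \ref{series} with $\gamma=1$. Otherwise $T_m\rho(N_m)\ge a^2$ along a
sequence $m(1)<m(2)<\cdots$, for some $a>0$. In that case take
$s_{m(l)}=a^2/(T_{m(l)}\log(l+2))$, and $s_m=0$ for all other $m$.

With independent standard normal variables $Y_\bi$ and $Z_\bm$, define
$$
X_\bi=\sqrt{1-s_m}\,Y_\bi+\sqrt{s_m}\,Z_\bm\qquad(\bi\in\bQ_\bm,\ m=\|\bm\|).
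$$
Different blocks are independent, and $\bQ_\bm$ has diameter less than $N_m$. So
the correlations are dominated by $\rho'(t)=\sup\{s_m:N_m\ge t\}\le\rho(t)$. Since
$\rho'(t)\log t\to0$, Lemma \ref{mean} gives $P(B_\bn)\to e^{-\tau}$.

The events $\{\sqrt{s_m}Z_\bm\ge a/\sqrt{T_m}\}$ are independent. By \eqref{div},
their probabilities have infinite sum over $\bm\ge M\one$, for every $M$. Almost
surely, therefore, they occur along a sequence $\bm\to\binf$. Condition on
$Z=(Z_\bm)$ and use \eqref{shift} with $S_m=s_m$. For large $\bm$ in this sequence
and $\bk\in\bQ_\bm$, the event $B_\bk$ forces $Y_\bi\le u_\bk'$ on
$\bR_\bk\cap\bQ_\bm$. Thus
$$
P(B_\bk\mid Z)\le e^{-\tau'(1-\pi_\bk)}\le e^{-\tau'}+\tau'\pi_\bk .
$$
By \eqref{pi}, $\liminf_{\bm\to\binf}E(\bar\chi_\bm\mid Z)\le e^{-\tau'}<e^{-\tau}$.
Lemma \ref{blocks}(b) and bounded convergence show that
$P(A_\bn\to e^{-\tau}\mid Z)<1$ a.s. Since $u_\bk\to\infty$ as $|\bk|\to\infty$,
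changing finitely many $Y_\bi$ changes only finitely many $\chi_\bk$. By
Kolmogorov's zero--one law, this conditional probability is zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{stat}]
Here $T_m\sim2^m$. Let $a=\sqrt\epsilon/4$, $s_l=4a^2/(T_l\log l)$ and
$S_m=\sum_{l\ge m}s_l$, so that $S_m\sim2s_m=o(1/T_m)$. Choose $l_0\ge2$ with
$S_{l_0}\le1/4$. Let $Y$ be an i.i.d.\ standard normal field. For $l\ge l_0$ let
$Z^{(l)}$ be a stationary centered normal field with covariance
$\prod_j(1-|n_j|/N_l^2)^+$, that is, a normalized moving sum over cubes of side
$N_l^2$. Take all these fields independent, and put
$$
V^{(m)}=\sum_{l\ge m}\sqrt{s_l}\,Z^{(l)},\qquad
\bX=\sqrt{1-S_{l_0}}\,Y+V^{(l_0)} .
$$
If $N_{l-1}^2\le\|\bn\|<N_l^2$ and $l$ is large, then
$$
s_{l+1}/2\le r_\bn\le S_l,\qquad 2T_{l-1}\le\log\|\bn\|\le2T_l,\qquad
\log\log\log\|\bn\|\sim\log l .
$$
This gives the stated bounds on $r_\bn$. Also \eqref{env} holds with
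$\rho(t)=\sum_{l\ge l_0,\,N_l^2>t}s_l\le1/4$, and $\rho(t)\log t\to0$. By Lemma
\ref{mean}, $P(B_\bn)\to e^{-\tau}$.

First, $V^{(m)}$ is nearly constant on the cube $\|\bi\|\le N_m$. There
$\operatorname{Var}(V^{(m)}_\bi-V^{(m)}_\one)\le d/N_m$. The series
$\sum_mN_m^d\exp\{-a^2N_m/(2dT_m)\}$ converges, so almost surely, for all large $m$,
\begin{equation}\label{osc}
\max_{\|\bi\|\le N_m}|V_\bi^{(m)}-V_\one^{(m)}|\le a/\sqrt{T_m}.
\end{equation}

Second, the events $G_m=\{V_\one^{(m)}\ge2a/\sqrt{T_m}\}$ occur infinitely often
a.s. To see this, let $G'_m=\{Z_\one^{(m)}\ge\sqrt{\log m}\}$. These events are
independent and $P(G_m')\gg1/m$, so they occur infinitely often a.s. Moreover
$G_m\supseteq G_m'\cap\{V_\one^{(m+1)}\ge0\}$, and $V^{(m+1)}$ is independent of
$(Z^{(l)})_{l\le m}$. Decomposing according to the first $m\ge M$ for which $G'_m$
occurs gives $P(\bigcup_{m\ge M}G_m)\ge1/2$ for every $M\ge l_0$. The event
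$\limsup_mG_m$ is a tail event of the sequence $(Z^{(l)})$, so it has probability
one.

Third, the field $X^{(m)}=(\bX-V^{(m)})/\sqrt{1-S_m}$ is standardized normal,
satisfies \eqref{env} with $2\rho$, and is independent of $(Z^{(l)})_{l\ge m}$. Fix
$p\in(e^{-\tau'},e^{-\tau})$ and let $H_m$ be the event
$$
\sum_{\bk\in\bQ_{m\one}}\mu_{m\one}(\bk)\,
\ind\Big\{\max_{\bi\le\bk}X_\bi^{(m)}\le u'_\bk\Big\}\le p .
$$
By \eqref{shift}, Lemmas \ref{mean} and \ref{conc} apply to $X^{(m)}$ and the
levels $u'_\bk$, with constants independent of $m$. The first shows that the sum
has mean at most $e^{-\tau'}+o(1)$. The second, in which now $\psi_m\to0$, then
shows that $P(H_m)\to1$.

The event that $m$ is the last index in $[M,M']$ for which $G_m$ occurs depends
only on $(Z^{(l)})_{l\ge m}$, and is therefore independent of $H_m$. Hence
$$
P\Big(\bigcup_{m=M}^{M'}(G_m\cap H_m)\Big)\ge
\inf_{m\ge M}P(H_m)\cdot P\Big(\bigcup_{m=M}^{M'}G_m\Big).
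$$
Letting $M'\to\infty$ and then $M\to\infty$, we find that $G_m\cap H_m$ occurs
infinitely often a.s. If $G_m$ and \eqref{osc} hold, then
$V_\bi^{(m)}\ge a/\sqrt{T_m}$ throughout the cube, so $B_\bk$ implies
$\max_{\bi\le\bk}X_\bi^{(m)}\le u_\bk'$ for $\bk\in\bQ_{m\one}$. Thus, almost
surely, $\bar\chi_{m\one}\le p<e^{-\tau}$ for infinitely many $m$. By Lemma
\ref{blocks}(b), $P(A_\bn\to e^{-\tau})=0$.
\end{proof}

\end{document}
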